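# Shellsort on the Reversed Array: Exact Leading Constants from Measure Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reversed array is a standard test for Shellsort, and it is the input on which Liu's learned gap sequence earns its lead over those of Tokuda and Ciura. For geometric gaps its cost has order $N\log N$. We ask whether this cost has a leading constant, and what the constant depends on. The answer is arithmetic. If the ratio of consecutive gaps tends to a non-integer rational $R$, the number of shifts is
$$(c(R)+o(1))\,N\log_RN$$
as $N\to\infty$ through all integers, where $c(R)$ is given by explicit series. The prefix, the rounding rule and Liu's unit companions do not affect it. The same law holds for every algebraic ratio that is not an algebraic integer, and for all real ratios outside a set of Hausdorff dimension zero. It fails at every integer ratio, where the limit points fill an interval that we determine. The proof turns the sort into a Markov chain on block lengths and shows that this chain has no singular stationary measure.

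## 1 Introduction

### 1.1 Theory, practice, and one benchmark input

Shellsort theory mostly concerns worst-case or random inputs. For sparse sequences, the classical worst-case bounds are due to Pratt, Sedgewick, and Incerpi and Sedgewick [Pra72, Sed86, IS85]. Zang proved a polynomial lower bound for rational-geometric gaps [Zan26]. Liu matched its exponent for a learned sequence of ratio
$$R_*=582942583375009/250000000000000,$$
after adding sparse unit companions $h+1$ [Liu26]. For random inputs there are precise three-pass analyses [Yao80, JK97] and recent $O(N\log N)$ constructions [DW26]. For random interleavings of sorted chains, Pang Wei finds the best leading constant among gap lists in which each gap divides its predecessor [PW26].

Benchmarks also use structured inputs, and these can decide a ranking. Liu reports gains of $0.079\%$ over Tokuda's sequence [Tok92] and $0.086\%$ over Ciura's [Ciu01] on 25 tasks. On the five reversed tasks the gains are $4.843\%$ and $3.995\%$ [Liu26, Table 2]. These are geometric means, so on the other twenty tasks together the learned sequence uses about $1.1\%$ and $0.9\%$ *more* operations. Its net advantage comes from the reversed array.

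What determines the cost on that input? The order $N\log N$ is a textbook exercise [Weiss, Chapter 7], but it cannot separate two geometric sequences. We know of no leading constant for any of these three sequences. It is not even clear that one exists: the input is deterministic, and its cost depends on a cascade of remainders of $N$ by the gaps.

### 1.2 From one input to a Markov chain

Each pass cuts the array into shorter reversed blocks. The block containing a random position follows a Markov chain, which multiplies by $R$ and then takes the distance to one of the two neighboring integers.

This chain is a relative of the $\beta$-transformation [Rén57, Par60] and of its random version [DV07]. Our formula for its density follows the pattern of those of Parry [Par60] and Kempton [Kem13a]. The closest equidistribution results that we know for branching $\beta$-expansions hold for almost every base and almost every starting point [LPS02, Kem13b]. Shellsort requires a specified rational base and every starting point. We therefore have to classify all stationary measures.

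Two existing ideas guide the classification. Obtaining fine-scale entropy from exponential separation comes from Hochman [Hoc14]. Expanding a small difference between trajectories, and comparing conditional measures by martingale convergence, is the exponential drift of Benoist and Quint [BQ11]. Our chain has position-dependent probabilities and lies outside both settings, so we prove what we need directly.

### 1.3 Contributions

1. **An exact model.** We express the cost of any gap list through the block chain, and compute the chain's stationary density and the constant $c(R)$.

2. **A limit law for every length.** For non-integer rational ratios, and many others, the chain has only one stationary measure. The leading cost then depends on the ratio alone (Theorem 4.1). This covers Tokuda's sequence, Ciura's sequence extended by the factor $9/4$, and Liu's sequence with or without companions. The constants give Liu's sequence an advantage of about $4\%$.

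3. **Failure at integer ratios.** For rounded geometric gaps of any ratio, $c(R)$ is correct for almost all lengths. At integer ratios there is no limit, and we find all limit points (Theorem 4.6).

## 2 The Block Chain

### 2.1 Generators and costs

A *generator* assigns to each $N$ a list $N=g_0>g_1>\dots>g_p=1$. For $1\le i\le p$, pass $i$ insertion-sorts the residue classes modulo $g_i$. Put $\rho_i=g_{i-1}/g_i$. The generator *has ratio* $R>1$ if, for some fixed integer $K$ and all relevant $i$,
$$\rho_i\le K,\qquad g_{i+K}\le g_i/2,\qquad \frac1p\sum_{i=1}^p|\rho_i-R|\longrightarrow0\quad(N\to\infty).\tag{1}$$
Then $p\sim\log_RN$ and $\sum g_i=O(N)$. Every gap sequence with $h_{t+1}/h_t\to R$ has ratio $R$. It still does after companions $h_t+1$ are added at a density-zero set of indices.

On the input $N,N-1,\dots,1$, let $S(N)$ count shifts and let $C_{\rm cmp}(N)$ count comparisons. Let $W(N)$ count write-backs, one for each insertion that makes at least one shift. Logarithms without a base are natural, and $y_+=\max(y,0)$.

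### 2.2 One pass as a splitting rule

A *block* is an interval of positions that holds, in decreasing order, the keys that finally belong there. The input is a single block.

**Lemma 2.1 (Splitting).** *Suppose the array is a concatenation of blocks, and consider one of length $n=qg+m$ with $0<m\le g$. A $g$-pass replaces it by $q+1$ blocks of length $m$, alternating with $q$ blocks of length $g-m$ (omitted if empty). It spends $\sum_{k\ge1}(n-kg)_+$ shifts and $(n-g)_+$ write-backs on this block.*

*Proof.* No inversion joins two blocks, so the blocks can be treated separately. Number positions and keys from $0$ to $n-1$. For $0\le j<g$, class $j$ holds all keys congruent to $m-1-j$ modulo $g$. After sorting, position $kg+j$ therefore holds
$$kg+\bigl((m-1-j)\bmod g\bigr).$$
This reverses the intervals $[kg,kg+m)$ and $[kg+m,kg+g)$. Before the pass, every pair in one class was inverted, which gives both counts. ∎

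For $x\in(0,1]$ and $\rho>1$, write $\rho x=q+r$ with $q\in\mathbb Z_{\ge0}$ and $0<r\le1$. We keep this convention for $q$ and $r$ throughout. Define a Markov kernel on $(0,1]$ by
$$P_\rho(x,\cdot)=\frac{(q+1)r}{\rho x}\,\delta_r+\frac{q(1-r)}{\rho x}\,\delta_{1-r}.\tag{2}$$
It satisfies
$$\int z^{-1}P_\rho(x,dz)\le\frac{2q+1}{\rho x}\le 2+\frac1{\rho x}.\tag{3}$$
Put $\psi(y)=\sum_{k\ge1}(1-k/y)_+$ and $\psi_1(y)=(1-1/y)_+$.

**Proposition 2.2 (Exact cost).** *Let $X_0=1$, and let $X_i$ be drawn from $P_{\rho_i}(X_{i-1},\cdot)$. Then*
$$S=N\sum_{i=1}^p\mathbb E\,\psi(\rho_iX_{i-1}),\qquad W=N\sum_{i=1}^p\mathbb E\,\psi_1(\rho_iX_{i-1}),$$
*and $C_{\rm cmp}=S+pN-O\bigl(\sum_{i\ge0} g_i\bigr)$.*

*Proof.* Choose a position uniformly, and let $g_iX_i$ be the length of its block after pass $i$. Lemma 2.1 gives the transition law and the first two formulas.

Each key makes one comparison per shift, and one more unless it starts at or reaches the head of its class. Such a key shares a block with that head, so in pass $i$ it lies among the first $g_i+g_{i-1}$ positions. ∎

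### 2.3 The stationary density and the constant

Fix $R>1$ and write $P=P_R$. A measure $\mu$ is *stationary* if $\mu P=\mu$. The *signed chain* has $Y_0=X_0$ and $|Y_n|=X_n$, and changes sign whenever the second branch of (2) is taken.

**Proposition 2.3 (The constant).** *For every $R>1$, there is exactly one absolutely continuous stationary probability $\mu_R$. It is ergodic and equivalent to Lebesgue measure. For the signed chain started at $Y_0=1$,*
$$c(R):=\int\psi(Rx)\,d\mu_R(x)=\frac{\sum_{n\ge0}R^{-n}\,\mathbb E\Bigl[Y_n^{-1}\sum_{k\ge1}(|Y_n|-k/R)_+^2\Bigr]}{\sum_{n\ge0}R^{-n}\,\mathbb E[Y_n]}.\tag{4}$$
*Keeping only $k=1$ gives $c_1(R):=\int\psi_1(Rx)\,d\mu_R(x)$.*

*Proof.* The map $x\mapsto Rx\bmod1$ preserves an ergodic probability equivalent to Lebesgue measure [Rén57]. This map is the first branch of (2), which always has positive probability. The set where a nonnegative stationary density is positive is therefore forward invariant under it, up to a null set. Hence that set is null or conull.

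If $\tau$ is a finite signed stationary measure, then $\tau^+P\ge\tau^+$ with equal masses, so both Jordan parts are stationary. If $\tau$ is absolutely continuous, the preceding paragraph forces one part to vanish. This proves uniqueness. It also proves ergodicity, because the restriction of a stationary measure to an invariant set is stationary.

For existence, let $\sigma_a$ have density $2x\mathbf 1_{(0,a]}(x)$. Writing $Ra=q+r$ and changing variables on each branch gives
$$\sigma_aP=R^{-2}\bigl[q(q+1)\sigma_1+(q+1)\sigma_r-q\,\sigma_{1-r}\bigr].$$
Indeed, the complete unit intervals of $Rx$ contribute $\sum_{j<q}(2j+1)\sigma_1$ to the bracket, and the last interval contributes $(q+1)\sigma_r+q(\sigma_1-\sigma_{1-r})$.

Set $\tau_n=R^{-n}\mathbb E[\sigma_{|Y_n|}/Y_n]$, which has total variation at most $R^{-n}$. Comparison with (2) gives
$$\tau_nP=\tau_{n+1}+e_n\sigma_1,\qquad e_n=R^{-n-2}\,\mathbb E[q_n(q_n+1)/Y_n],$$
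where $q_n=\lceil R|Y_n|\rceil-1$. Thus $\tau=\sum\tau_n$ satisfies $\tau P=\tau+(\sum e_n-1)\sigma_1$. Since $P$ preserves mass, $\sum e_n=1$ and $\tau$ is stationary.

It remains to see that $\tau\ne0$. Collect terms as $\tau=\sum_a t_a\sigma_a$, where $\sum|t_a|a<\infty$. The identity $\sum e_n=1$ shows that some $t_a$ is nonzero. The density $2x\sum_{a\ge x}t_a$ on $(0,\infty)$ jumps at that point, so $\tau\ne0$. Hence $\tau$ is a nonzero multiple of a probability $\mu_R$.

Finally, $\sigma_a$ has mass $a^2$, and $\int\psi(Rx)\,d\sigma_a=\sum_k(a-k/R)_+^2$. This gives (4). ∎

For integer $R$ we have $Y_n\equiv1$, and (4) reduces to
$$c(R)=\frac{(R-1)(2R-1)}{6R}.$$

## 3 Numerical Values

The total $C_{\rm cmp}+S+W$ will have coefficient $(1+2c+c_1)/\log R$ in front of $N\log N$. The table evaluates (4) from the terms $n\le4$. The omitted tails change $c$ and $c_1$ by less than $0.01$. The last column divides Liu's reported reversed totals by the geometric mean of $N\log N$ over the five test sizes.

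| Sequence | $R$ | $c$ | $c_1$ | Coefficient | Measured in [Liu26] |
|---|---|---|---|---|---|
| Liu | $R_*$ | 0.356 | 0.335 | 2.42 | 2.33 |
| Tokuda | $9/4$ | 0.355 | 0.339 | 2.53 | 2.45 |
| Ciura | $9/4$ | 0.355 | 0.339 | 2.53 | 2.43 |
| Hibbard (almost all $N$) | $2$ | $1/4$ | $1/4$ | 2.52 | 2.53 |
| Knuth (almost all $N$) | $3$ | $5/9$ | $4/9$ | 2.33 | 2.28 |

An average pass costs almost the same at $R_*$ as at $9/4$, while $R_*$ needs $4.2\%$ fewer passes. This agrees with the measured gains. The comparison omits lower-order terms, and no proof relies on it.

## 4 A Limit Law for Every Length

### 4.1 Separated ratios and main theorem

Call $R>1$ *separated* if there is $\Lambda>1$ such that
$$|Q(R)|\ge\Lambda^{-\deg Q}\tag{5}$$
for every monic integer polynomial $Q$ whose coefficients are at most $2R+2$ in absolute value.

A fraction $A/B$ in lowest terms with $B\ge2$ is separated, with $\Lambda=B$. Indeed, for $n=\deg Q$, the integer $B^nQ(A/B)$ is congruent to $A^n$ modulo $B$ and so is nonzero. Appendix A.1 shows that every algebraic $R$ other than an algebraic integer is separated, and that the non-separated numbers have Hausdorff dimension zero.

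**Theorem 4.1 (Main theorem).** *Let $R$ be separated. For every generator of ratio $R$, as $N\to\infty$,*
$$\boxed{S(N)\sim c(R)\,N\log_RN,\qquad C_{\rm cmp}(N)\sim(1+c(R))\,N\log_RN,}$$
*and $W(N)\sim c_1(R)N\log_RN$.*

The substance of the proof is the following statement.

**Theorem 4.2 (Rigidity).** *If $R$ is separated, then $\mu_R$ is the only stationary probability of $P_R$ on $(0,1]$.*

In Sections 4.2–4.4, fix a separated $R$ and a stationary probability $\mu$. Iterating (3) and using concavity gives, for every $M$,
$$\int\min(M,x^{-1})\,d\mu\le\int\min\Bigl(M,\frac{2R}{R-1}+\frac{1}{R^nx}\Bigr)d\mu.$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $\int x^{-1}d\mu<\infty$.

### 4.2 Paths are light and far apart

Record each step by a *letter* $(q,+)$ or $(q,-)$, according to the branch used in (2). The letters carry the affine maps
$$F_{q,+}(x)=Rx-q,\qquad F_{q,-}(x)=q+1-Rx,$$
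and the multiplicities $q+1$ and $q$, respectively.

For a word $w$ of length $n$, let $F_w$ be the composite map and $m_w$ the product of the multiplicities. Let $\pi_w(x)$ be the probability that the chain started at $x$ follows $w$. If $x$ and all its successive images along $w$ lie in $(0,1)$, the probabilities telescope:
$$\pi_w(x)=\frac{m_wF_w(x)}{R^nx}.\tag{6}$$

**Lemma 4.3 (Light paths).** *Let $V(x)=x^{-1/(4R)}$. There is $\theta<1$ such that $\pi_w(x)\le\theta^nV(x)$ for all $x$ and all words $w$ of length $n$.*

*Proof.* Since $V\ge1$, it suffices to show that a branch $x\to z$ of probability $\pi$ satisfies $\pi V(z)\le\theta V(x)$. If $Rx\le1$, then $\pi V(z)/V(x)=R^{-1/(4R)}$.

If $Rx>1$, both multiplicities lie between $1$ and $2Rx$. Hence
$$\pi\le2z,\qquad \pi\le1-(1-z)/R.$$
These imply $\pi\le z^{1/(2R)}$. For $z\le1/4$, use $2z\le\sqrt z$. For $z\ge1/4$, use $\log(1/z)\le2(1-z)$. Therefore $\pi V(z)/V(x)\le(xz)^{1/(4R)}$.

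A separated $R$ is not an integer, so $z$ stays away from $1$ when $x$ is near $1$. Thus $xz$ is bounded away from $1$. ∎

**Lemma 4.4 (Distinct endpoints).** *Two different paths of length $n$ from the same point have signed endpoints more than $\Lambda^{-n}$ apart. With $s=\log(1/\theta)/\log\Lambda$, every interval $I$ satisfies $\mu(I)=O(|I|^s)$.*

*Proof.* The signed chain obeys $Y_{t+1}=RY_t-d_t$, where $d_t$ is one of two consecutive integers determined by $Y_t$, and $|d_t|\le R+1$. At the first step where two paths differ, their digits differ by exactly one. Their endpoints therefore differ by $\pm Q(R)$, with $Q$ as in (5) and $\deg Q<n$.

If $|I|\le\Lambda^{-n}$, at most two paths from a given point end with $|Y_n|\in I$. Stationarity and Lemma 4.3 give $\mu(I)\le2\theta^n\int V\,d\mu$. ∎

Call a trajectory $X_{-n},\dots,X_0$ *interior* if
$$\eta R^{-t}\le X_{-t}\le1-\eta R^{-t}\qquad(0\le t\le n).$$
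By Lemma 4.4, a stationary trajectory fails this test with probability $O(\eta^s)$, uniformly in $n$. Fix $\eta>0$ so that this probability is at most $s/24$.

Suppose an interior trajectory has word $w$, and $|F_w(x)-X_0|<\eta$. The image of $x$ at time $-t$ then differs from $X_{-t}$ by less than $\eta R^{-t}$. So (6) holds at every such $x$.

### 4.3 Two trajectories with a prescribed displacement

We now change the remote past of a trajectory so that its endpoint moves by a chosen small amount.

**Lemma 4.5 (Drift).** *There is $L>1$ with the following property. For every $0<\varepsilon\le\eta/4$ and every $k_0$, there are $n>k\ge k_0$ and a coupling of two stationary trajectories $X,\widetilde X$ on $[-n,0]$, with words $w,\widetilde w$, such that with probability at least $s/16$:*

1. *both trajectories are interior;*
2. *their last $k$ letters agree;*
3. *$F_{\widetilde w}=F_w+\Delta$ and $\widetilde X_0=X_0+\Delta$, where $\varepsilon/L\le|\Delta|\le\varepsilon$.*

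*Proof.* Fix an integer $b$ with $\log6\le\frac s4\log b$. Choose $j_0\ge0$ with $R^{k_0}b^{-j_0}\le\varepsilon$.

*Finding a scale.* Run the signed chain for $\ell$ steps from $Y_0\sim\mu$, and put $Z_j=\lceil b^jY_\ell\rceil$. For $J=\lceil\ell\log_b\Lambda\rceil$, Lemma 4.4 shows that $Y_0$ and $Z_J$ determine the path. Lemma 4.3 then bounds the conditional Shannon entropy:
$$H(Z_J\mid Y_0)\ge\ell\log(1/\theta)-\int\log V\,d\mu=sJ\log b-O(1).$$
Meanwhile $H(Z_{j_0}\mid Y_0)$ is bounded independently of $\ell$, and $Z_{j+1}$ determines $Z_j$. For large $\ell$, the chain rule gives some $j\ge j_0$ with
$$H(Z_{j+1}\mid Z_j,Y_0)\ge\tfrac s2\log b.\tag{7}$$

*Resampling.* Draw a second copy of the path, conditionally independent of the first given $(Y_0,Z_j)$. It has the same starting point. Its endpoint $\widetilde Y_\ell$ has the same sign as $Y_\ell$ and lies within $b^{-j}$ of it.

Let $\mathcal A$ be the event $|Y_\ell-\widetilde Y_\ell|\ge b^{-j-1}$. Given $Z_j$, there are at most $b$ choices for $Z_{j+1}$. Given $\widetilde Y_\ell$, there are at most three choices outside $\mathcal A$. By conditional independence,
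$$H(Z_{j+1}\mid Z_j,Y_0)=H(Z_{j+1}\mid Z_j,Y_0,\widetilde Y_\ell)\le\log2+\log3+\Pr(\mathcal A)\log b.$$
With (7), this gives $\Pr(\mathcal A)\ge s/4$.

*Expanding the difference.* Let $k\ge k_0$ be the largest integer with $R^kb^{-j}\le\varepsilon$. Set $n=\ell+k$, and place the two paths on the time interval $[-n,-k]$. Let $x,\widetilde x$ be their unsigned endpoints. Continue both for $k$ steps by a maximal coupling, under which both follow a given word $u$ with probability $\min(\pi_u(x),\pi_u(\widetilde x))$. Each trajectory has the stationary law.

Suppose that following $u$ makes $X$ interior. Along $u$, the images of $x$ and $\widetilde x$ at time $-t$ differ by at most $\eta R^{-t}/4$. Thus (6) applies to both, and
$$\frac{\pi_u(\widetilde x)}{\pi_u(x)}=\frac{F_u(\widetilde x)}{F_u(x)}\cdot\frac{x}{\widetilde x}\ge\frac34\cdot\frac45>\frac12.$$
Consequently $\mathcal A$ and properties 1 and 2 hold together with probability at least
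$$\frac12\Bigl(\frac s4-\frac s{24}\Bigr)-\frac s{24}=\frac s{16}.$$
On this event $F_w$ and $F_{\widetilde w}$ have the same slope. At the common starting point they differ in absolute value by $R^k|Y_\ell-\widetilde Y_\ell|$, which lies in $[\varepsilon/(bR),\varepsilon]$. Take $L=bR$. ∎

### 4.4 Excluding singular measures

*Proof of Theorem 4.2.* The branches of $P$ are affine and nonconstant, so $P$ preserves both absolute continuity and singularity. The two Lebesgue parts of a stationary measure are therefore stationary. By Proposition 2.3, it suffices to derive a contradiction when $\mu$ is singular.

Take a stationary trajectory on $(-\infty,0]$. For $n\le\infty$, define a random measure by
$$\lambda_n(f)=\mathbb E\bigl[f(X_0)/X_0\ \big|\ \text{the last $n$ letters}\bigr].$$
For $f\in C_c^\infty(0,1)$, this is a bounded martingale converging to $\lambda_\infty(f)$. Almost surely, $\lambda_\infty$ is finite and singular, and $X_0$ is a point of $(0,1)$ in its support.

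*A finite test for singularity.* Put
$$\Phi(\lambda;f_1,f_2)=\lambda(f_1)\lambda(f_2')-\lambda(f_2)\lambda(f_1').$$
Suppose $\lambda$ charges an open interval $U$, and $\Phi$ vanishes for all $f_1,f_2\in C_c^\infty(U)$. Fixing $f_2$ with $\lambda(f_2)>0$ gives $\lambda(f')=\beta\lambda(f)$ for a constant $\beta$ and all $f\in C_c^\infty(U)$. Then $\lambda|_U$ is a multiple of $e^{-\beta z}dz$, so $\lambda$ is not singular.

Hence, almost surely, some pair supported in $(X_0-\eta,X_0+\eta)\cap(0,1)$ has $\Phi(\lambda_\infty;f_1,f_2)\ne0$. The pair can be taken from a fixed countable family, formed from $C^1$-dense subsets of $C_c^\infty(U)$ for rational intervals $U$. So there are a finite family $\mathcal T\subset C_c^\infty(0,1)$ and $\xi>0$ such that, with probability greater than $1-s/64$, some such pair in $\mathcal T$ has $|\Phi|\ge2\xi$.

Fix a small $\varepsilon>0$. By martingale convergence there is $k_0$ such that, whenever $n>k\ge k_0$, the following hold together with probability greater than $1-s/32$:

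- **(a)** Some $f_1,f_2\in\mathcal T$ supported in $(X_0-\eta,X_0+\eta)$ have $|\Phi(\lambda_n;f_1,f_2)|\ge\xi$.
- **(b)** $|\lambda_n(f)-\lambda_k(f)|\le\varepsilon^2$ whenever $f$ is a member of $\mathcal T$ or the derivative of one.

These conditions involve only times $-n,\dots,0$. In the coupling of Lemma 4.5, there is therefore an outcome where properties 1–3 hold and both trajectories satisfy (a) and (b). Fix it, and use tildes for the second trajectory.

*Comparing the conditional measures.* For $f$ supported in $(X_0-\eta,X_0+\eta)$, formula (6) gives
$$\lambda_n(f)=\frac{m_w}{R^n\Pr(w)}\int f(F_w(x))\,\frac{d\mu(x)}x.$$
By property 3, the formula for $\widetilde\lambda_n(f(\cdot-\Delta))$ contains the same integral. The two functionals are proportional, so the pair in (a) satisfies
$$\lambda_n(f_1)\,\widetilde\lambda_n(f_2(\cdot-\Delta))=\lambda_n(f_2)\,\widetilde\lambda_n(f_1(\cdot-\Delta)).\tag{8}$$

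Property 2 gives $\widetilde\lambda_k=\lambda_k$. Together with (b) and Taylor's formula, this yields
$$\widetilde\lambda_n(f(\cdot-\Delta))=\lambda_n(f)-\Delta\lambda_n(f')+O_{\mathcal T}(\varepsilon^2)\qquad(f\in\mathcal T).$$
The constant depends only on $\mathcal T$, because for small $\varepsilon$ all supports stay a fixed distance from $0$. Substitution in (8) gives
$$\xi\varepsilon/L\le|\Delta\,\Phi(\lambda_n;f_1,f_2)|=O_{\mathcal T}(\varepsilon^2).$$
The quantities $\xi$, $L$ and $\mathcal T$ were chosen before $\varepsilon$, so this is false for small $\varepsilon$. ∎

### 4.5 Summing the passes

*Proof of Theorem 4.1.* Take the chain of Proposition 2.2, and let $\bar\mu_N$ be the average of the laws of $X_0,\dots,X_{p-1}$. By (3) and (1),
$$\mathbb E[1/X_i]\le2\sum_{j\le i}g_i/g_j\le4K.$$
Thus no weak limit of $\bar\mu_N$ on $[0,1]$ charges $0$.

For $f\in C[0,1]$, formula (2) writes $P_\rho f(x)$ as $\hat f(\rho x)$, with $\hat f$ independent of $\rho$. The function $\hat f$ equals $f$ on $(0,1]$, and both of its one-sided limits at each positive integer equal $f(1)$. It therefore extends continuously to $[0,\infty)$.

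Average the identities $\mathbb Ef(X_i)=\mathbb E\hat f(\rho_iX_{i-1})$ over $i$. Uniform continuity on bounded intervals and (1) give
$$\int f\,d\bar\mu_N-\int P_Rf\,d\bar\mu_N\longrightarrow0.$$
Every weak limit is therefore stationary, and Theorem 4.2 gives $\bar\mu_N\to\mu_R$.

The functions $\psi$ and $\psi_1$ are continuous and vanish near $0$. Proposition 2.2 and (1) now give $S/(pN)\to c(R)$ and $W/(pN)\to c_1(R)$. Both constants are positive because $\mu_R$ has full support. Finally, $p\sim\log_RN$ and $C_{\rm cmp}=S+pN+O(N)$. ∎

### 4.6 Integer ratios have no limit

Some arithmetic hypothesis is necessary in Theorem 4.1.

**Theorem 4.6 (Typical and extreme lengths).** *Let $R>1$ and $\alpha>0$, and let the gaps $1=h_0<h_1<\cdots$ satisfy $h_t=\alpha R^t+O(1)$. Put $\bar S(N)=S(N)/(N\log_RN)$.*

1. *For every $\varepsilon>0$, the lengths with $|\bar S(N)-c(R)|>\varepsilon$ have natural density zero.*
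2. *If $R$ is an integer, the set of limit points of $\bar S(N)$ is*
$$\Bigl[\frac{(R-1)^2}{4R},\frac{R-1}2\Bigr]\quad(R\text{ odd}),\qquad\Bigl[\frac{R(R-1)}{4(R+1)},\frac{R-1}2\Bigr]\quad(R\text{ even}).$$

For Hibbard's gaps $2^k-1$ the interval is $[1/6,1/2]$. For Knuth's gaps $(3^k-1)/2$ it is $[1/3,1]$.

*Proof.* Put $\varphi(x)=\psi(Rx)$. Appendix A.2 shows that, if $h_T<N\le h_{T+1}$ and $N=\lceil xh_{T+1}\rceil$, then
$$S(N)/N=\sum_{j=0}^TP^j\varphi(x)+O(\log T).\tag{9}$$
By Proposition 2.3 and the ergodic theorem, the averages of $P^j\varphi$ converge to $c(R)$ Lebesgue almost everywhere, hence in measure. Each $N$ corresponds to an interval of $x$ of length $1/h_{T+1}$. So only $o(h_{T+1})$ lengths in $(h_T,h_{T+1}]$ are exceptional. Summing over $T$ proves part 1.

Now let $R$ be an integer, and put $\nu_z=z\delta_z+(1-z)\delta_{1-z}$. If $Rz=q+r$, then (2) gives
$$\nu_zP=\nu_r,\qquad\delta_zP=\frac q{Rz}\nu_r+\frac r{Rz}\delta_r.$$
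Let $z_j\in(0,1]$ be congruent to $R^jx$ modulo $1$. By induction, $\delta_xP^j$ is a mixture of $\nu_{z_j}$ and $\delta_{z_j}$, in which the second has weight $z_j/(R^jx)=O(R^{-j})$.

With $u(z)=\{z\}(1-\{z\})$,
$$\int\varphi\,d\nu_z=\sum_{k=1}^{R-1}\Bigl|z-\frac kR\Bigr|=\frac{R-1}2-Ru(z)+\frac{u(Rz)}R.$$
To check the last equality, note that both sides are continuous, agree at $0$, and have slope $2q+1-R$ on $(q/R,(q+1)/R)$. Thus (9) becomes
$$\bar S(N)=\frac{R-1}2-\Bigl(R-\frac1R\Bigr)\frac1T\sum_{j<T}u(z_j)+o(1).\tag{10}$$

Write $v_j=|z_j-\frac12|$, so that $u(z_j)=\frac14-v_j^2$. For odd $R$, the largest limiting average of $u$ is $u_*=\frac14$, attained at the fixed point $z_*=\frac12$.

For even $R$ we have $z_{j+1}\equiv\pm Rv_j\pmod1$, and so $v_{j+1}+Rv_j\ge\frac12$. The average of $v_j$ is then at least $\frac1{2(R+1)}-o(1)$. By convexity, every limiting average of $u$ is at most
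$$u_*=\frac14-\frac1{4(R+1)^2}.$$
This is attained at $z_*=\frac R{2(R+1)}$, since $Rz_*\equiv-z_*\pmod 1$.

Finally, fix $\gamma\in[0,1]$. Let the base-$R$ digits of $x$ be $R-1,R-1$, then the first $\lfloor\gamma T\rfloor$ digits of $z_*$, then zeros. For large $T$, the corresponding $N$ lies in $(h_T,h_{T+1}]$, and the average of $u$ tends to $\gamma u_*$. The limiting averages therefore fill exactly $[0,u_*]$. Substitution in (10) proves part 2. ∎

## 5 Conclusion

On the reversed array, Shellsort with a non-integer rational ratio has a leading constant that depends only on that ratio. In particular, the asymptotic advantage of Liu's sequence on this input belongs to the number $R_*$, and any other sequence with that ratio shares it. At integer ratios, the digits of $N$ affect the leading term.

Several points are left open. Our proof gives no rate of convergence. It does not cover transcendental ratios that fail (5). It also leaves the algebraic integers unclassified, and there the exceptions to Theorem 4.2 go beyond Pisot numbers. For example, the real root of $R^3=R^2+2$ has conjugates outside the unit disc. Yet $r=(R-1)/(R+1)$ satisfies $R^2r=1-r$ and $R(1-r)=1+r$, so the set $\{r,Rr,1-r\}$ carries a stationary measure.

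## Appendix A Technical Details

### A.1 Which ratios are separated

Suppose $R$ is algebraic but not an algebraic integer, and choose a positive integer $D$ such that $DR$ is an algebraic integer. For $Q$ as in (5), of degree $n\ge1$, the number $D^nQ(R)$ is a nonzero algebraic integer. Its conjugates have modulus $e^{O(n)}$, and their product has modulus at least one. Hence $|Q(R)|\ge e^{-O(n)}$.

For the dimension bound, restrict $R$ to $[a,b]$ with $a>1$, and fix $1/a<\rho<1$. There are at most $(4b+5)^n$ relevant polynomials of degree $n$. Their reciprocals $Q^*(z)=z^nQ(1/z)$ satisfy $Q^*(0)=1$ and are uniformly bounded on each compact subset of the unit disc. By Jensen's formula, each has at most $m$ zeros $\zeta_i$ in $|z|<\rho$, for a fixed $m\ge1$. Dividing by the Blaschke product of these zeros and applying Harnack's inequality gives
$$|Q^*(z)|\ge c_0\prod_i|z-\zeta_i|\qquad(|z|\le1/a),$$
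with $c_0>0$ independent of $Q$.

For large $\Lambda$, the set of $R\in[a,b]$ with $|Q(R)|<\Lambda^{-n}$ is therefore covered by $m$ intervals of length $O(\Lambda^{-n/m})$. For every such $\Lambda$, these intervals together cover all non-separated numbers in $[a,b]$. For each $d>0$, the sum of the $d$th powers of their lengths is
$$O\Bigl(\sum_{n\ge1}(4b+5)^n\Lambda^{-dn/m}\Bigr),$$
which tends to zero as $\Lambda\to\infty$. The Hausdorff dimension is zero.

### A.2 Removing the rounding errors

We prove (9). Only the product $\rho x$ enters (2), so the chain of Proposition 2.2 may be started at $N/h_{T+1}$, with step ratios
$$h_{T+1-j}/h_{T-j}=R+O(R^{j-T})\qquad(0\le j\le T).$$

For $y=\rho x$, the two destinations in (2) are $\operatorname{dist}(y,2\mathbb Z)$ and $\operatorname{dist}(y,2\mathbb Z+1)$. Label them even and odd. With these labels, both destinations are $1$-Lipschitz in $y$, and both probabilities are Lipschitz on bounded intervals.

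Couple this chain with the $P_R$-chain started at $x$, using the same label for as long as possible. While the labels agree, the distance between the states satisfies
$$D_0=O(R^{-T}),\qquad D_{j+1}\le RD_j+O(R^{j-T}).$$
Thus $D_j=O(TR^{j-T})$. The probability of a disagreement before step $j$ has the same bound.

Since $\psi$ is bounded and Lipschitz on bounded intervals, the expected costs at step $j$ differ by $O(\min\{1,TR^{j-T}\})$. These errors sum to $O(\log T)$. ∎
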